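# Clustering in Deep Transformers with Random Queries, Keys and Values

Claude

*Autonomous unpublished manuscript*

## Abstract

Deep randomly initialized Transformers converge to systems of particles on the sphere driven by a common noise. For two tokens and an identity query–key matrix, Fedorov et al. (2026) proved that this noise can produce antipodal clusters at low temperature. In practice, however, queries and keys are random too. We extend their phase transition to isotropic random query–key matrices and, under a nondegeneracy condition, to any number of tokens. Antipodal clustering has positive probability exactly when the number of tokens is even and an explicit exponent is negative. For standard Gaussian initialization, the transition in temperature disappears and a critical dimension takes its place. In dimension at least four, the tokens collapse to one point almost surely, at every temperature and from every input that is not centrally symmetric. In dimensions two and three, antipodal clustering survives at every temperature and is the only alternative to collapse.

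## 1. Introduction

Viewing depth as time turns a Transformer into an interacting particle system, and rank collapse into a question about its long-time behavior. With identity weights, the tokens typically merge into one cluster (Geshkovski et al., 2025).

Fedorov et al. (2026) showed that random value matrices change this conclusion. Their Theorem 2 treats $N=2$ tokens in dimension $d$ at inverse temperature $\beta$, with $Q^\top K=\mathrm{Id}$. The tokens either merge or become antipodal, and the second outcome is possible exactly when $d-2<\cosh(2\beta)$. They leave open both $N\ge3$ and random queries and keys.

In this paper we lift the two restrictions together. Our contributions are the following.

- **A sharp criterion for antipodal clustering (Thm. 1).** The sign of one explicit number $\lambda$, independent of $N$, decides whether an even number of tokens can split into antipodal clusters. The critical case is included. The theorem of Fedorov et al. is a special case.
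- **A critical dimension at standard initialization (Thm. 2).** With centered Gaussian queries we determine the possible limits for every $N$, $d$ and temperature. From a generic input, antipodal clusters occur only when $d\le3$.
- **Collapse without isotropy (Prop. 2).** An odd number of tokens collapses from every input, for instance under any fixed $Q^\top K$ with definite symmetric part.

**Notations.** Throughout, $d,N\ge2$ and $\mathcal M=(\mathbb S^{d-1})^N$. We write $P_x=\mathrm{Id}-xx^\top$, and $|\cdot|$ for Euclidean norms. A configuration $y\in\mathcal M$ has empirical measure $\mu=\mu_y$. The image of a measure $\nu$ under $z\mapsto-z$ is $\nu^-$. Constants $c,C>0$ may depend on $d$, $N$ and the law of the weights.

## 2. Background and related work

**Stochastic Transformers.** Koubbi et al. (2026) derive the diffusion limit with random queries, keys and values. They describe collapse over finite horizons in asymptotic regimes of $(d,N,\beta)$. Agazzi et al. (2026) prove synchronization caused by a random MLP.

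The closest result is that of Scardala et al. (2026), who combine Gaussian attention with a random MLP. They compute the exponent of the single cluster and prove local stability when it is negative. Their sufficient condition for global collapse requires a contracting MLP and cannot hold for attention alone.

**Stochastic flows.** Lyapunov exponents of isotropic flows on spheres go back to Baxendale (1986) and Raimond (1999). The exponent $\lambda_0$ below has the form of Raimond's formula. Engel and Shalova (2026) study antipodal limits for non-interacting particles.

**Position of our work.** We study attention alone, globally in space and time, at fixed parameters. The main obstacle is that centrally symmetric configurations form an invariant set on which the noise degenerates. We measure the distance to this set through moments, using the interpolation formula of Kergin (1980) and Micchelli (1980). We also borrow the occupation-measure method of stochastic persistence (Benaïm, 2018), the treatment of triangular random products of Furstenberg and Kifer (1983), and the idea of escaping a saddle after a random kick (Pemantle, 1990).

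## 3. Deep Stochastic Transformers

### 3.1. Attention Mechanism

We absorb the temperature into the query–key matrix $B=\beta Q^\top K$. Softmax attention at a query $x$ is

$$\mathsf A_y(x)=f_y(B^\top x),\qquad f_y(u)=\frac{\sum_j e^{\langle u,y_j\rangle}y_j}{\sum_j e^{\langle u,y_j\rangle}}.$$

### 3.2. The Fully Random Model

Let $(B_n)$ be i.i.d. copies of $B$. Independently, let the value matrices $(V_n)$ have i.i.d. bounded centered entries of variance one. The layers are

$$X^i_{n+1}=\frac{X^i_n+L^{-1/2}V_{n+1}f_{X_n}(B_{n+1}^\top X^i_n)}{\big|X^i_n+L^{-1/2}V_{n+1}f_{X_n}(B_{n+1}^\top X^i_n)\big|}.\tag{1}$$

The first assumption below is in force throughout.

**Assumption 1.** $B$ has finite moments of all orders, and $\mathbb P(v^\top Bv\ne0)>0$ for every $v\ne0$.

**Assumption 2 (isotropy).** $OBO^\top$ has the law of $B$ for every orthogonal matrix $O$.

**Assumption 3 (nondegeneracy).** For some matrix $B_0$, the support of the law of $B$ contains $B_0+vw^\top$ for all $v,w\in\mathbb R^d$.

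The basic example is

$$B=\beta\,\mathrm{Id}+\tau\,Q^\top K,\tag{2}$$

where $Q,K\in\mathbb R^{d_h\times d}$ are independent standard Gaussian matrices of any head dimension $d_h\ge1$. All three assumptions hold when $\tau>0$. The case $\beta=0$ is standard initialization, and $\beta>0$ resembles the query–key initialization of Trockman and Kolter (2023). The case $\tau=0<\beta$ is the model of Fedorov et al., and it satisfies Assumptions 1 and 2.

## 4. Continuous Time Limit

Let $H$ be the Hilbert space of square-integrable $\mathbb R^d$-valued functions of $B$, with norm $\|\cdot\|$. All derivatives of $f_y(u)$ grow at most polynomially in $u$, so $(x,y)\mapsto\mathsf A_y(x)\in H$ is smooth.

Let $W$ consist of $d$ independent cylindrical Brownian motions on $H$. Thus $W_t[h]\in\mathbb R^d$, and $W_t[h]$ and $W_t[h']$ have covariance $t\langle h,h'\rangle_H\mathrm{Id}$.

**Proposition 1.** *With time step $1/L$, the linear interpolation of (1) converges in distribution, as $L\to\infty$, to the solution of*

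$$dY^i_t=-\tfrac{d-1}2\|\mathsf A^i_t\|^2Y^i_t\,dt+P_{Y^i_t}\,dW_t[\mathsf A^i_t],\qquad \mathsf A^i_t=\mathsf A_{Y_t}(Y^i_t).\tag{3}$$

*Proof.* The increments are $O(L^{-1/2})$. Expanding the normalization gives conditional means $-\frac{d-1}{2L}\|\mathsf A^i\|^2y_i$ and covariances $\frac1L\langle\mathsf A^i,\mathsf A^j\rangle_HP_{y_i}P_{y_j}$, up to $O(L^{-3/2})$. Equation (3) has Lipschitz coefficients, so Theorem 11.2.3 of Stroock and Varadhan (1979) applies. ∎

This limit is due to Fedorov et al. for fixed $B$ and to Koubbi et al. for random $B$. All results below concern (3).

## 5. Clustering

### 5.1. Notion of Clustering

**Definition 1.** *Clustering to a single point* is the event $A_1$ that $|Y^i_t-Y^j_t|\to0$ for all $i,j$. *Antipodal clustering* is the event $A_2$ that, for some signs $s_i$ not all equal, $|s_iY^i_t-s_jY^j_t|\to0$ for all $i,j$.

Let $\mathcal S=\{y:\mu_y=\mu_y^-\}$ be the set of centrally symmetric configurations. It is invariant, has measure zero, and is empty when $N$ is odd.

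### 5.2. On the Relation Between the Query–Key Law and Clustering

Under Assumption 2, define from two entries of $B$

$$a=\mathbb E\tanh^2B_{11},\qquad \kappa=\mathbb E\big[B_{21}^2\operatorname{sech}^4B_{11}\big],\qquad \lambda=\frac{(d-3)(1+\kappa)-(d-1)a}2 .$$

**Theorem 1.** *Let Assumptions 1 and 2 hold, and also Assumption 3 if $N\ge4$ is even. Let the initial tokens be distinct, with $Y_0\notin\mathcal S$. Then:*

1. *$\mathbb P(A_1)>0$. Almost surely on $A_1$, $t^{-1}\log|Y^i_t-Y^j_t|\to-\frac{d-1}2$ for $i\ne j$.*
2. *$\mathbb P(A_2)>0$ if and only if $N$ is even and $\lambda<0$. Almost surely on $A_2$, each cluster has $N/2$ tokens.*
3. *$\mathbb P(A_1)+\mathbb P(A_2)=1$ if $N=2$, if $N$ is odd, or if $\lambda<\frac{d-3}2$. The last condition holds whenever $\lambda\le0$.*

The proof is in App. A.4. The rate in item 1 is the local exponent found by Scardala et al.

**Contrast with the identity case.** For $B=\beta\,\mathrm{Id}$ we have $\kappa=0$ and

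$$\lambda=\frac{d-2-\cosh(2\beta)}{2\cosh^2\beta}.$$

Taking $N=2$ recovers Theorem 2 of Fedorov et al. (their unnormalized variant is a time change of this case). Random queries and keys add the term $\kappa$, which destabilizes antipodal clusters when $d\ge4$.

### 5.3. Standard Initialization

**Theorem 2.** *Let Assumptions 1–3 hold with $B=Q^\top K$, where $Q$ is a standard Gaussian matrix independent of $K$. Let $N$ be arbitrary.*

- *If $d\ge4$, then $\mathbb P(A_1)=1$ for every $Y_0\notin\mathcal S$, and $\mathbb P(A_1)=0$ for $Y_0\in\mathcal S$.*
- *If $d\in\{2,3\}$, then $\mathbb P(A_1)+\mathbb P(A_2)=1$ for every $Y_0$. For distinct tokens with $Y_0\notin\mathcal S$, we have $\mathbb P(A_2)>0$ if and only if $N$ is even.*

The proof is in App. A.5. The theorem covers (2) with $\beta=0$, for all $\tau>0$ and all head dimensions. It also covers matrices $B$ with i.i.d. centered Gaussian entries.

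Geshkovski et al. (2025) ask whether clustering persists for random $(Q,K,V)$. Theorem 2 answers this in the diffusion limit with layerwise independent Gaussian queries and keys.

In the family (2) with $d\ge4$ and $\tau>0$, we have $\lambda>0$ at $\beta=0$ (Lemma 9), while $\lambda\to-1$ as $\beta\to\infty$. In this family, the antipodal phase is therefore created by the mean of $B$.

### 5.4. Clustering Without Isotropy

**Proposition 2.** *Under Assumption 1 alone, and for every $Y_0$, we have $\mathbb P(A_1)=1$ if $N$ is odd, and $\mathbb P(A_1)+\mathbb P(A_2)=1$ if $N=2$.*

The proof is in App. A.2.

## Conclusion

One explicit exponent governs antipodal clustering under random isotropic attention. At standard initialization, its sign depends only on the dimension.

Some questions are not settled here. For even $N\ge4$ and $\lambda\ge\frac{d-3}2$, we exclude antipodal clustering under Assumptions 1–3, but prove almost sure collapse only for centered Gaussian queries. For such $N$, Assumption 3 also excludes deterministic $B$. Finally, we do not treat the long-time behavior of (1) at fixed $L$.

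## Impact statement

This is a mathematical study of networks at initialization and involves no data or deployed system.

## A. Long-Time Behavior and Clustering

**Outline of the Analysis.** Let $\mathcal C_1$ be the set of configurations with all tokens equal. Let $\mathcal C_2\subset\mathcal S$ be the set with $N/2$ tokens at each of two antipodal points. We first show that the tokens either collapse or approach $\mathcal S$ (A.1–A.2). We then compute how fast asymmetry grows near $\mathcal C_2$ (A.3), which gives Theorem 1 (A.4). For Gaussian queries we also rule out the rest of $\mathcal S$ (A.5).

Put

$$\lambda_0=\lambda-\tfrac{d-3}2=\tfrac12[(d-3)\kappa-(d-1)a].$$

Since $a>0$, both $\lambda$ and $\lambda_0$ are negative when $d\le3$. Hence $\lambda\le0$ implies $\lambda_0<0$ in every dimension.

We use three standard facts.

**(F1)** Suppose the drift and diffusion coefficients of an Itô process $\xi$ are bounded by $C|\xi|$. If $\xi_0=0$, then $\xi\equiv0$. Otherwise $\xi$ never vanishes, $\log|\xi|$ has bounded coefficients, and $\mathbb E\sup_{t\le T}|\xi_t|^4\le C_T|\xi_0|^4$.

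This applies to $Y^i-Y^j$, and to $(Y^i+Y^{\iota(i)})_i$ for any pairing $\iota$ of all the indices. So coincidences and complete antipodal pairings are neither created nor destroyed. In particular, $\mathcal S$ and its complement are invariant.

**(F2)** A continuous local martingale $M$ with $M_0=0$ cannot tend to $-\infty$, and $M_t=o(t+\langle M\rangle_t)$. If $d\langle M\rangle\le C\,dt$, then $|M_t|\le\Gamma+\theta t$ for all $t$ with probability at least $1-2e^{-2\theta\Gamma/C}$.

**(F3)** Call an open set $O$ *accessible* from $y$ if it is hit with positive probability. This probability is lower semicontinuous in $y$. Let $E$ be a shift-invariant event with $\inf_O\mathbb P_y(E)>0$. If $O$ is accessible from every point of a compact set $F$, then $\inf_F\mathbb P_y(E)>0$. By Lévy's zero–one law, almost surely outside $E$ the process eventually leaves $F$ for good.

### A.1. Distance Dynamics and Boundary Behavior

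**Lemma 1.** *Fix $i,j$ and a sign $s$. Let $r=|Y^i-sY^j|$, $z=s\langle Y^i,Y^j\rangle$, and*

$$R=\frac{1+z}{2}\,\frac{\|\mathsf A^i-s\mathsf A^j\|^2}{r^2},\qquad S=\frac{\|\mathsf A^i+s\mathsf A^j\|^2}4 .$$

*While $r>0$,*

$$d\log r=\tfrac12[(d-3)R-(d-1)S]\,dt+dM,\qquad d\langle M\rangle=\tfrac{1+z}2(R+S)\,dt.\tag{4}$$

*Proof.* The process $sY^j$ solves the equation in (3) with field $s\mathsf A^j$. Put $S'=\|\mathsf A^i-s\mathsf A^j\|^2/4$. We have $\operatorname{tr}(P_{Y^i}P_{Y^j})=d-2+z^2$, so Itô's formula gives $z$ the drift

$$S(1-z)(d-2-z)-S'(1+z)(d-2+z)$$

and the variance

$$2(1-z^2)[S(1-z)+S'(1+z)].\tag{5}$$

Now apply Itô's formula to $\log r=\frac12\log(2-2z)$, using $R=S'(1+z)/(1-z)$. ∎

For $s=1$, $R$ is bounded because $\mathsf A$ is Lipschitz.

Distinct tokens have distinct fields. To see this, let $v=y_i-y_j$. The matrix $Df_y(u)$ is the covariance of a measure that charges every token. So $\langle f_y(B^\top y_i)-f_y(B^\top y_j),B^\top v\rangle$ is an average of variances of $x\mapsto v^\top Bx$, and it is positive when $v^\top Bv\ne0$. Consequently, **(5) is positive whenever $|z|<1$.**

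Near $\mathcal C_2$ the tokens form two groups. There, $\delta$ denotes the largest distance within a group, and $r=|y_i+y_j|$ for one fixed pair taken from opposite groups. On $\mathcal S$ near $\mathcal C_2$ we have $r\le\delta$, since $-y_i$ is a token in the group of $y_j$.

**Lemma 2.** *The coefficients in (4) behave as follows, where (b) and (c) use Assumption 2.*

*(a) As $y\to\mathcal C_1$, the drift of every log-distance tends to $-\frac{d-1}2$.*

*(b) As $y\to\mathcal C_2$, the drift of every log-distance within a group tends to $\lambda_0$.*

*(c) For the opposite pair, if $\delta<r$, then $R=1+\kappa+O(r+\delta/r)$ and $S=a+O(r)$. So $\log r$ has drift $\lambda+O(r+\delta/r)$.*

*Proof.* (a) The covariance $Df_y$ tends to zero uniformly, so $R\to0$ and $S\to1$.

(b) At the point of $\mathcal C_2$ with clusters $\pm x$, the field is

$$\alpha_x(z)=\tanh(z^\top Bx)\,x .$$

By isotropy, $\|\alpha_x(x)\|^2=a$ and $\|\partial_v\alpha_x(x)\|^2=\kappa$ for every unit $v\perp x$. Thus $S\to a$ and $R\to\kappa$.

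(c) Move every token to $y_i$ or $y_j$, according to its group. This changes the fields by $O(\delta)$. Put $p=\frac12(y_i+y_j)$ and $w=\frac12(y_i-y_j)$. The new configuration has $f(u)=p+\tanh\langle u,w\rangle\,w$, so

$$\mathsf A^i+\mathsf A^j=2p+\big[\tanh((w+p)^\top Bw)-\tanh((w-p)^\top Bw)\big]w .$$

The bracket equals $2\operatorname{sech}^2(w^\top Bw)\,p^\top Bw+O(r^2)$ in $L^2$. The claim follows because $p\perp w$, $|p|=r/2$ and $|w|=1+O(r^2)$. ∎

### A.2. Accessibility and Attraction

**Lemma 3.** *Under Assumption 3, if $y\notin\mathcal C_1\cup\mathcal S$, the fields at the distinct tokens of $y$ are linearly independent in $H$.*

*Proof.* A linear relation between them holds on the support of the law of $B$, by continuity. Choose one token $x_k$ on each line through the origin that contains a token. The relation gives

$$\sum_k g_k\big(B_0^\top x_k+\langle v,x_k\rangle w\big)=0\quad\text{for all }v,w,\qquad g_k(u)=c_kf_y(u)+c_k'f_y(-u),$$

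where $c_k'=0$ unless $-x_k$ is a token.

Fix $k$. For each $l\ne k$, differentiate in $v$ along a direction orthogonal to $x_l$ but not to $x_k$. This shows that $t\mapsto g_k(B_0^\top x_k+tw)$ is a polynomial. It is bounded, hence constant. Since $w$ is arbitrary, $g_k$ is constant.

Differentiating at $0$ gives $(c_k-c_k')\operatorname{Cov}(\mu)=0$, so $c_k=c_k'$. Suppose $c_k\neq0$. Then both $\pm x_k$ are tokens, and $f_y(u)+f_y(-u)=2m$, where $m$ is the mean of $\mu$. As $f_y$ is the gradient of the log-Laplace transform, $\mu$ is invariant under $z\mapsto2m-z$. Hence $|2m\pm x_k|=1$, which forces $m=0$ and $y\in\mathcal S$, a contradiction. ∎

In the next two lemmas, suppose that $N$ is odd, or $N=2$, or Assumption 3 holds.

**Lemma 4.** *(a) Every neighborhood of $\mathcal C_1\cup\mathcal C_2$ is accessible from every $y$.*

*(b) If $y\notin\mathcal S$, every neighborhood of $\mathcal C_1$ is accessible from $y$. If also $N$ is even and the tokens are distinct, so is every neighborhood of $\mathcal C_2$.*

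*Proof.* (a) The set $F$ of points from which a given neighborhood is inaccessible is closed and invariant. Suppose it is nonempty, and pick a configuration in $F$ with the fewest distinct tokens. Let $F'\subset F$ be the compact invariant set on which its coincidences hold. By minimality, no other coincidence occurs in $F'$.

Take two distinct tokens, and let $z_*<1$ be their largest overlap on $F'$. If $z_*>-1$, start at a maximizer. Since (5) is positive, the overlap immediately exceeds $z_*$, which is impossible.

So throughout $F'$ there are exactly two clusters $\pm x$, of sizes $k$ and $N-k$. The sum of their positions stays zero, so their fields must sum to zero. With $b=x^\top Bx$ and $e^{2h}=k/(N-k)$, this sum is $[\tanh(h+b)+\tanh(h-b)]x$. Hence $h=0$ and $F'\subset\mathcal C_2$, a contradiction.

(b) For odd $N$ this is (a). For $N=2$, the overlap has bounded drift, and its variance is bounded below on compact subsets of $(-1,1)$. It therefore reaches any level in $(-1,1)$ with positive probability.

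Otherwise, let $y\notin\mathcal C_1$ have $k$ distinct tokens. Consider the manifold of configurations with exactly the coincidences of $y$. By Lemma 3, the diffusion on it is elliptic outside $\mathcal S$. The closure of the component of $y$ meets $\mathcal C_1$. It also meets $\mathcal C_2$ if $k=N$ is even (on the circle, group $N/2$ consecutive tokens).

In this manifold, $\mathcal S$ is empty or a finite union of closed submanifolds of codimension $(d-1)k/2$. Removing it does not disconnect the component unless $d=k=2$. In that case one simply closes or opens the angle between the two points. So a path avoiding $\mathcal S$ joins $y$ to the required neighborhood, and the support theorem (Stroock and Varadhan, 1972) applies. ∎

**Lemma 5.** *(a) $\mathbb P_y(A_1)$ is bounded away from zero on compact subsets of $\mathcal M\setminus\mathcal S$. Almost surely, $A_1$ holds or $\operatorname{dist}(Y_t,\mathcal S)\to0$.*

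*If moreover $N$ is even and Assumption 2 holds, then:*

*(b) $\lambda_0<0$ implies $\mathbb P_y(A_1\cup A_2)=1$ for every $y$.*

*(c) $\lambda<0$ implies $\mathbb P_y(A_2)\ge\frac12$ near $\mathcal C_2$.*

*Proof.* (a) Near $\mathcal C_1$ all log-distances have drift at most $-2c$. By (F2), for large $\Gamma$ their martingale parts all stay below $\Gamma+ct$ with probability at least $\frac12$. On this event, a sufficiently small initial diameter stays small and tends to zero. Now use Lemma 4(b) and (F3).

(b) Choose $c>0$ and a small $\varepsilon>0$ so that log-distances within groups have drift at most $-4c$ while $r,\delta\le\varepsilon$. Start close enough to $\mathcal C_2$. Then, with probability at least $\frac12$,

$$\delta_t\le\delta_0e^{\Gamma-3ct}\le\varepsilon/2\tag{6}$$

until $r$ reaches $\varepsilon$.

If $r$ never reaches $\varepsilon$, then $\delta_t\to0$, and (a) gives $\operatorname{dist}(Y_t,\mathcal S)\to0$. So $r_t\to0$ and $A_2$ holds. Otherwise the process enters the compact set $\{r=\varepsilon,\ \delta\le\varepsilon/2\}$. This set misses $\mathcal S$, so (a) applies there. Thus $\mathbb P_y(A_1\cup A_2)$ is bounded away from zero near $\mathcal C_1\cup\mathcal C_2$. Conclude with Lemma 4(a) and (F3).

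(c) Choose $c,\varepsilon$ as in (b), and $\Lambda\ge1$, so that also $\log r$ has drift at most $-4c$ when $\Lambda\delta<r\le\varepsilon$. Let $M$ be its martingale part. With probability at least $\frac12$, up to the exit time, (6) holds and $|\int_0^t\mathbf 1_{\{r>\Lambda\delta\}}dM|\le\Gamma+ct$.

Put $\varepsilon_0=\max(r_0,\Lambda\delta_0)$. If $r_t>\Lambda\delta_t$, let $t'$ be the last earlier time at which $r\le\Lambda\delta$, or $0$ if there is none. Then $r_{t'}\le\varepsilon_0e^{\Gamma-3ct'}$, and

$$\log r_t\le\log r_{t'}-4c(t-t')+2\Gamma+2ct\le\log\varepsilon_0+3\Gamma-ct .$$

For small $\varepsilon_0$ there is no exit, and $r_t,\delta_t\to0$. ∎

**Proof of Proposition 2.** Apply Lemma 5(a), which does not use isotropy. The set $\mathcal S$ is empty for odd $N$ and equals $\mathcal C_2$ for $N=2$. ∎

### A.3. Growth of the Asymmetry

Lemma 2(c) is informative only when $\delta\ll r$. To handle the other configurations we use moments. From now on, $n=2N-1$.

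For a point $x$ and symmetric tensors $D=(D_1,\dots,D_n)$, put

$$J_{x,D}(\varphi)=\sum_{k=1}^n\frac1{k!}\nabla^k\varphi(x)[D_k].$$

**Lemma 6.** *Let $\nu$ be a signed measure of total mass zero with at most $n+1$ atoms, all within distance $\rho\le2$ of $x$. Let $\Delta_k=\int(z-x)^{\otimes k}d\nu$ for $1\le k\le n$. For every smooth Hilbert-valued $\varphi$,*

$$\Big|\int\varphi\,d\nu\Big|\le C\|\varphi\|_{C^n}|\Delta|,\qquad \Big|\int\varphi\,d\nu-J_{x,\Delta}(\varphi)\Big|\le C\rho\|\varphi\|_{C^{n+1}}|\Delta| .$$

*The first norm is taken on the convex hull of the atoms, and the second on the ball of radius $\rho$ about $x$.*

*Proof.* List the atoms as $z_0,\dots,z_n$, with repetitions if needed. By Kergin (1980) and Micchelli (1980), $\varphi$ agrees at these points with the polynomial

$$\sum_{k=0}^n\int\nabla^k\varphi(\theta_0z_0+\dots+\theta_kz_k)[z-z_0,\dots,z-z_{k-1}]\,d\theta ,$$

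where $\theta$ ranges over the standard simplex, with volume $1/k!$. Expand this polynomial in powers of $z-x$. Its coefficients are $O(\|\varphi\|_{C^n})$, and they differ from the Taylor coefficients of $\varphi$ by $O(\rho\|\varphi\|_{C^{n+1}})$. Integrate against $\nu$. ∎

Define the *asymmetry*

$$\eta(y)=\Big|\Big(\int z^{\otimes k}\,d(\mu-\mu^-)\Big)_{k\le n}\Big| .$$

By Lemma 6, it vanishes exactly on $\mathcal S$. Split the field into its odd and even parts in the query, $\mathsf A=\mathsf A^o+\mathsf A^e$, and split $f=f^o+f^e$ likewise.

**Lemma 7.** *We have $|f^e_y(u)|\le C(1+|u|)^n\eta(y)$. If $Y_0\notin\mathcal S$, then $\log\eta(Y_t)$ has uniformly bounded Itô coefficients.*

*Proof.* We have $2f^e=f_\mu-f_{\mu^-}$. Write these two fractions as $F_1/Z_1$ and $F_2/Z_2$, ordered so that $Z_1\ge Z_2$. Since $|F_2|\le Z_2$, their difference is at most $(|F_1-F_2|+|Z_1-Z_2|)/Z_1$. On the convex hull of all the atoms, $e^{\langle u,z\rangle}\le CZ_1$. Lemma 6 gives the first claim.

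For an odd monomial $\varphi$, the Itô coefficients of $\int\varphi\,d\mu$ have the form $\int G(z,\mathsf A(z))\,d\mu$, where $G$ is polynomial and $G(-z,-h)=-G(z,h)$. Replacing $\mathsf A$ by $\mathsf A^o$ costs $O(\eta)$. The integrand is then odd, so its integral is $O(\eta)$ by Lemma 6. Apply (F1). ∎

Define the event

$$E_*=\Big\{\frac1t\int_0^t\operatorname{dist}(Y_s,\mathcal C_2)\,ds\to0\Big\}.$$

**Lemma 8.** *Let Assumptions 2 and 3 hold, with $N$ even, $\lambda_0\le0\le\lambda$ and $Y_0\notin\mathcal S$. Then almost surely on $E_*$,*

$$\liminf_{t\to\infty}t^{-1}\log\eta(Y_t)\ge\lambda .$$

*Proof.* The hypotheses force $d\ge4$, so $2\lambda_0<\lambda$.

**Step 1. [Linearization]** Fix signs $s_j$ with sum zero. Let $(s_jX_t)_j$ be a solution of (3) in $\mathcal C_2$, driven by the same $W$ as $Y$. Put

$$z_j=s_jY^j,\quad \rho=\max_j|z_j-X|,\quad \nu=\frac1N\sum_js_j\delta_{z_j},\quad \Delta_k=\int(z-X)^{\otimes k}d\nu .$$

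We have $\mu-\mu^-=\nu-\nu^-$. Lemma 6, with a cutoff around $X$ for the second bound, gives

$$\eta\le C|\Delta|\ \text{ always},\qquad |\Delta|\le C\eta\ \text{ if }\rho\le\tfrac14 .\tag{7}$$

We first expand the even field. Let $\bar\mu=\frac1N\sum_j\delta_{z_j}$, and evaluate hyperbolic functions at $\langle u,z\rangle$. Then

$$f_Y(u)=\frac{\int z\sinh\,d\bar\mu+\int z\cosh\,d\nu}{\int\cosh\,d\bar\mu+\int\sinh\,d\nu}.$$

Taking the even part in $u$ gives $\mathsf A^e(z_j)=e_X(\Delta)+o(|\Delta|)$ in $H$, uniformly as $\rho\to0$. Here, with $u=B^\top X$,

$$e_X(D)=\frac{J_{X,D}(z\cosh\langle u,z\rangle)-X\tanh\langle u,X\rangle\,J_{X,D}(\sinh\langle u,z\rangle)}{\cosh\langle u,X\rangle}.\tag{8}$$

Indeed, for fixed $B$ the error is $O(\rho|\Delta|)$ by Lemma 6. By Lemma 7 and (7) it is at most $C(1+|B|)^n|\Delta|$, so dominated convergence applies.

The point $z_j$ moves with the field $\mathsf A^o(z_j)+s_j\mathsf A^e(z_j)$. Let $G_k(z,h)$ denote the Itô coefficients of $(z-X)^{\otimes k}$ when $z$ moves with field $h$. This polynomial vanishes to order $k$ at $(X,\alpha_X(X))$. The coefficients of $\Delta_k$ are

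$$\int G_k(z,\mathsf A^o(z))\,d\nu+\frac1N\sum_j\partial_hG_k(z_j,\mathsf A^o(z_j))[\mathsf A^e(z_j)]+O(|\Delta|^2).$$

They are always $O(|\Delta|)$. Moreover $\mathsf A^o-\alpha_X=O(\rho)$ in $C^n$. So, by Lemma 6, as $\rho\to0$ they equal

$$J_{X,\Delta}(g_k)+\partial_hG_k(X,\alpha_X(X))[e_X(\Delta)]+o(|\Delta|),\tag{9}$$

where $g_k(z)=G_k(z,\alpha_X(z))$ on the sphere. The middle term vanishes for $k\ge2$.

The function $g_k$ gives the coefficients of $(z-X)^{\otimes k}$ for a test point $z$ moving in the field $\alpha_X$. Since $\nu$ lives on the sphere, we may extend this motion off the sphere as we please. Near the sphere, we let $z/|z|$ follow it and set $d\log|z|=\lambda_0\log|z|\,dt$. We use the resulting extension of $g_k$, which still vanishes to order $k$ at $X$.

Dropping the error in (9) gives a linear SDE for $D=(D_1,\dots,D_n)$. Consider initial configurations outside $\mathcal S$ that tend to $(s_jX_0)_j$, with $\Delta(0)/|\Delta(0)|\to D(0)$. Then $\sup_{t\le T}\rho_t\to0$ in probability. By (F1) and Grönwall's inequality,

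$$\mathbb E\sup_{t\le T}\Big|\frac{\Delta(t)}{|\Delta(0)|}-D(t)\Big|^2\to0 .\tag{10}$$

Let $\mathcal J_x$ be the space of those $D$ for which $J_{x,D}$ annihilates every function vanishing on the sphere. Lemma 6 and (10) show that $D(t)\in\mathcal J_{X_t}$ for all $t$. Also $D(t)\ne0$, by (F1).

**Step 2. [Diagonal blocks]** Write $\alpha=\alpha_X(X)$. Suppose that $v\perp X$ has the coefficients

$$dv=P_X\,dW[h]-(vX^\top+Xv^\top)\,dW[\alpha]-\tfrac{d-1}2\big(av+2\langle\alpha,h\rangle_HX\big)dt .\tag{11}$$

By Itô's formula, $\log|v|$ has drift $\frac12[(d-3)\|h\|^2/|v|^2-(d-1)a]$ and variance $\|h\|^2/|v|^2+a$.

Let $\Phi_t$ be the linearization of the test-point motion along $X$. Tangent vectors obey (11) with $h=\partial_v\alpha_X(X)$, which gives drift $\lambda_0$. Our extension gives $\Phi_tX_0=e^{\lambda_0t}X_t$. Hence, in operator norm,

$$\mathbb E\big(\log\|\Phi_T\|-\lambda_0T\big)_+\le C\sqrt T\qquad(T\ge1).$$

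Given $X$, the higher moments $D'=(D_2,\dots,D_n)$ solve a closed triangular system. Its solution operator $U_t$ has diagonal blocks $\Phi_t^{\otimes k}$. Use the norm $(\sum_k\epsilon^{-2k}|D_k|^2)^{1/2}$, in which the off-diagonal blocks vanish as $\epsilon\to0$. Since $\lambda_0\le0$, for small $\epsilon=\epsilon(T)$ we get

$$\mathbb E\log\|U_T\|_\epsilon\le2\lambda_0T+C\sqrt T .$$

By isotropy, the operator norms over successive intervals of length $T$ are i.i.d. Apply the law of large numbers, control intermediate times by (F1), and let $T\to\infty$. This gives

$$\limsup_{t\to\infty}t^{-1}\log\|U_t\|\le2\lambda_0\quad\text{a.s.}\tag{12}$$

Next let $D=(v,0,\dots,0)$ with $v\perp X$. Then (8) gives $e_X(D)=v$. So the coefficients of $D_1$ are those of (11) with $h=\partial_v\alpha_X(X)+v$, and $\|h\|^2=(\kappa+1)|v|^2$.

For general $D\in\mathcal J_X$, testing against $|z|^2-1$ gives $2\langle X,D_1\rangle=-\operatorname{tr}D_2$. Thus $D=(P_XD_1,0,\dots,0)+O(|D'|)$. When $|D'|\le|D_1|$, the process $\log|D_1|$ therefore has bounded variance and drift

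$$\lambda+O(|D'|/|D_1|).\tag{13}$$

**Step 3. [The first moment takes over]** We prove that

$$t^{-1}\log|D(t)|\to\lambda\quad\text{a.s.}\tag{14}$$

By Lévy's zero–one law, it suffices to bound the conditional probability of (14) below, uniformly in the current state. We take the current time to be $0$.

Choose $\theta>0$ with $2\lambda_0+4\theta<\lambda$. Choose $c_0\in(0,1)$ so that (13) is at least $\lambda-\theta$ in the cone $|D'|\le c_0|D_1|$. Start inside this cone. By (12) and (F2), for a suitable $\Gamma$ the following bounds hold with probability at least $\frac12$ until the cone is left:

$$|D'(t)|\le\Gamma e^{(2\lambda_0+\theta)t}|D'(0)|,\qquad |D_1(t)|\ge\Gamma^{-1}e^{(\lambda-2\theta)t}|D_1(0)| .$$

Put $m_0=2\Gamma^2/c_0$. If $|D_1(0)|\ge m_0|D'(0)|$, then on this event the cone is never left and $|D'|/|D_1|\to0$. So (14) follows from (13).

It remains to reach $\{|D_1|\ge m_0|D'|\}$ with probability bounded below. We claim that

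$$\|P_xe_x(D)\|\ge c|D|\qquad\text{for }D\in\mathcal J_x .\tag{15}$$

Suppose the left side vanishes. By Assumption 3, $B^\top x$ has full support, so $J_{x,D}(P_xz\cosh\langle u,z\rangle)=0$ for all $u$. Hence $J_{x,D}$ annihilates $P_xz$ times any even polynomial.

Use $P_xz$ as local coordinates on the sphere. Then $J_{x,D}$ annihilates every odd monomial in these coordinates. It also annihilates every nonconstant even monomial multiplied by $\langle x,z\rangle=1+O(|P_xz|^2)$. Together with the constants, these functions span all Taylor expansions of order $n$ on the sphere. So $D=0$, and (15) follows from finite dimensionality and isotropy.

Now normalize $|D'(0)|=1$, with $|D_1(0)|<m_0$. Fix a unit vector $w\perp X_0$ and put $\hat e=P_Xe_X(D)/\|P_Xe_X(D)\|$. By Girsanov's theorem, change the measure so that $dW[h]$ gains the drift $\Lambda\langle h,\hat e\rangle_Hw\,dt$.

Every field in the equations for $X$ and $D$, except $e_X(D)$, takes values parallel to $X$ and is therefore orthogonal to $\hat e$. So the law of $(X,D')$ is unchanged. By (15), $\langle w,D_1\rangle$ gains a drift of at least $c\Lambda|D||P_Xw|^2$.

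Choose $t_0>0$ so that, with probability at least $\frac34$, we have $\frac12\le|D'|\le2$ and $|P_Xw|^2\ge\frac12$ on $[0,t_0]$. While these bounds hold and $|D_1|\le2m_0$, the other coefficients of $D_1$ are bounded independently of $\Lambda$. So for large $\Lambda$, with new probability at least $\frac12$, $|D_1|$ reaches $2m_0\ge m_0|D'|$ before time $t_0$.

The Girsanov density has second moment at most $e^{\Lambda^2t_0}$. By Cauchy–Schwarz, the original probability is at least $\frac14e^{-\Lambda^2t_0}$. This proves (14).

**Step 4. [Return to the tokens]** Fix $\theta>0$. We claim that there are an integer $T_0$ and a neighborhood $O$ of $\mathcal C_2$ with the following property: each $y\in O\setminus\mathcal S$ admits an integer $1\le T(y)\le T_0$ such that

$$\mathbb E_y\log\frac{\eta(Y_{T(y)})}{\eta(y)}\ge(\lambda-\theta)T(y).\tag{16}$$

Otherwise there are points $y^{(l)}\notin\mathcal S$ tending to $\mathcal C_2$ for which (16) fails at every integer $1\le T\le l$. Pass to a subsequence as in Step 1. For fixed $T$, the logarithms in (16) are bounded in $L^2$ by Lemma 7. So (7) and (10) give

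$$\mathbb E\log|D(T)|-C\le(\lambda-\theta)T$$

for every integer $T\ge1$, with $C$ independent of $T$. But (14) and (F1) give $T^{-1}\mathbb E\log|D(T)|\to\lambda$. This contradiction proves the claim.

Set $T(y)=1$ outside $O$, and define $\tau_0=0$ and $\tau_{k+1}=\tau_k+T(Y_{\tau_k})$. The increments of $\log\eta(Y_{\tau_k})$ have bounded conditional variances. Their conditional means are at least

$$(\lambda-\theta)(\tau_{k+1}-\tau_k)-C\,\mathbf 1_{\{Y_{\tau_k}\notin O\}} .$$

On $E_*$, the integer times spent outside $O$ have density zero. Indeed, $\psi(y)=\mathbb E_y\int_0^1\operatorname{dist}(Y_s,\mathcal C_2)\,ds$ is bounded away from zero outside $O$. By the martingale law of large numbers, the averages of $\psi(Y_k)$ tend to zero on $E_*$.

The same law now gives $\liminf_k\tau_k^{-1}\log\eta(Y_{\tau_k})\ge\lambda-\theta$ on $E_*$. Lemma 7 and Borel–Cantelli control the intermediate times. Let $\theta\to0$. ∎

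### A.4. Proof of the Phase Transition Result (Theorem 1)

Item 1 follows from Lemmas 5(a) and 2(a), together with (F2). Item 3 follows from Proposition 2 and Lemma 5(b).

We turn to item 2. On $A_2$, Lemma 5(a) gives $\operatorname{dist}(Y_t,\mathcal S)\to0$. So $N$ is even, the clusters have equal sizes, and $E_*$ holds. If $N$ is even and $\lambda<0$, Lemmas 4(b) and 5(c) give $\mathbb P(A_2)>0$.

Now let $N$ be even and $\lambda\ge0$. We derive a contradiction almost surely on $A_2$. Suppose first that $N\ge4$. Since the tokens are distinct, Lemma 2(b) gives $t^{-1}\log\delta_t\to\lambda_0$. There are three cases.

- If $\lambda_0>0$, this contradicts the boundedness of $\delta$.
- If $\lambda_0\le0<\lambda$, Lemma 8 contradicts the boundedness of $\eta$.
- If $\lambda=0$, then $\lambda_0<0$. Since $\eta\le C(r+\delta)$, Lemma 8 shows that $\delta_t/r_t$ decays exponentially.

It remains to treat the third case, and the case $N=2$, where $\delta\equiv0<r$. In both, $\delta/r$ tends to zero and is integrable at infinity.

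By Lemma 2(c), for large times $\log r$ has drift at least $-C(r+\delta/r)$ and variance at least $\frac34$. So $r$ eventually has drift at least $r/4$, and $\log r+4Cr$ has drift at least $-C\delta/r$.

Let $M$ be the martingale part of $\log r+4Cr$, accumulated only at times when $r>\delta$ and $Y$ is near $\mathcal C_2$. Then $\log r_t+4Cr_t-M_t$ is bounded below for large $t$. Thus $r_t\to0$ would force $M_t\to-\infty$, contradicting (F2). Hence $\mathbb P(A_2)=0$. ∎

### A.5. Gaussian Queries (Theorem 2)

In this subsection $B$ is as in Theorem 2.

**Lemma 9.** *If $d\ge4$, then $\lambda>0$.*

*Proof.* Given $K$, the entries $B_{11}$ and $B_{21}$ are independent $\mathcal N(0,s^2)$ variables, where $s=|Ke_1|$. Also

$$2\lambda=(d-4)(1+\kappa-a)+(1+\kappa-3a).$$

It therefore suffices to show that, for $g\sim\mathcal N(0,1)$ and all $s\ge0$,

$$I(s):=s^2\,\mathbb E\operatorname{sech}^4(sg)+3\,\mathbb E\operatorname{sech}^2(sg)>2 .$$

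Suppose $w=s^2\le2$. The bound $\cosh t\le e^{t^2/2}$ gives

$$I(s)\ge\frac w{\sqrt{1+4w}}+\frac3{\sqrt{1+2w}} .$$

The right side is nonincreasing wherever $(1+2w)^2\le9\big(\frac{1+4w}{1+2w}\big)^3$. This is clear on $[0,1]$, and on $[1,2]$ it follows from $25<9(5/3)^3$. So $I(s)\ge\frac23+\frac3{\sqrt5}>2$.

Suppose $s^2\ge2$. We use $e^{-t^2/2s^2}\ge1-t^2/2s^2$ and the following integrals over $\mathbb R$:

$$\int\operatorname{sech}^2=2,\quad\int\operatorname{sech}^4=\tfrac43,\quad\int t^2\operatorname{sech}^2t\,dt=\tfrac{\pi^2}6,\quad\int t^2\operatorname{sech}^4t\,dt=\tfrac{\pi^2-6}9 .$$

They give

$$\sqrt{2\pi}\,I(s)\ge\frac{4s}3+\Big(6-\frac{\pi^2-6}{18}\Big)\frac1s-\frac{\pi^2}{4s^3}\ge\frac{4s}3+\frac{5.78}s-\frac{2.47}{s^3}.$$

The derivative of the last expression is a quadratic in $s^{-2}$ with negative discriminant, so the expression is increasing. At $s=\sqrt2$ it exceeds $5.09>2\sqrt{2\pi}$. ∎

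**Lemma 10.** *Let $d\ge4$, $N$ be even, $Y_0\notin\mathcal S$ and $E=\{\operatorname{dist}(Y_t,\mathcal S)\to0\}$. If $\lambda_0>0$, then $\mathbb P(E)=0$. If $\lambda_0=0$, then $E\subset E_*$ almost surely.*

*Proof.* **Step 1. [A kernel inequality]** Given $K$, expand $g\mapsto f_y(K^\top g)$ in Hermite polynomials. For unit vectors $x,x'$, this gives

$$\langle\mathsf A_y(x),\mathsf A_y(x')\rangle_H=\sum_kc_k(y)\langle x,x'\rangle^k,\qquad c_k(y)\ge0 .$$

The fields $\mathsf A^o$ and $\mathsf A^e$ are orthogonal, and $\mathsf A^o$ has the kernel $\Psi(z)=\sum_{k\text{ odd}}c_kz^k$. Its contribution to the drift in (4) is

$$\ell(y,z)=\frac{d-3}4(1+z)\frac{\Psi(1)-\Psi(z)}{1-z}-\frac{d-1}4\big(\Psi(1)+\Psi(z)\big).$$

Since $\mathsf A^o$ is smooth, $\ell$ extends continuously to $\mathcal M\times[-1,1]$. On $\mathcal C_2$ we have $\ell(y,1)=\lambda_0$. Summing geometric series gives

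$$\ell(y,z)+\ell(y,-z)=\sum_{k\text{ odd}}c_k(y)\big[(d-3)(z^2+z^4+\dots+z^{k-1})-1\big].$$

For $y\in\mathcal S$, some $c_k$ with odd $k\ge3$ is positive. Otherwise the bounded odd function $g\mapsto f_y(K^\top g)$ would be linear, hence zero, for almost every $K$. That is impossible, because distinct tokens have distinct fields. As $\ell(y,-1)=0$, we obtain

$$\ell(y,z)+\ell(y,-z)<\ell(y,1)\qquad\text{for }y\in\mathcal S,\ |z|<1 .\tag{17}$$

**Step 2. [Stationary measures on $\mathcal S$]** Write $Z_{ij}=\langle y_i,y_j\rangle$ and $F(y)=\sum_{i<j}\ell(y,-Z_{ij})$. Let $\mathfrak m$ be an ergodic stationary measure on $\mathcal S$. By (F1), each relation $y_i=\pm y_j$ has $\mathfrak m$-measure zero or one.

If the measure is zero, $\log|Y^i\mp Y^j|$ is a finite stationary process with drift $\ell(Y,\pm Z_{ij})$ and bounded diffusion coefficient. The ergodic theorem then gives $\int\ell(y,\pm Z_{ij})\,d\mathfrak m=0$. Consequently,

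$$\int F\,d\mathfrak m=q\int\ell(y,1)\,d\mathfrak m ,$$

where $q\ge1$ is the number of pairs that are antipodal $\mathfrak m$-almost surely.

If $\mathfrak m$ is carried by $\mathcal C_2$, this equals $q\lambda_0$. Otherwise some pair has $|Z_{ij}|<1$ almost surely. Integrating (17) for that pair gives $\int F\,d\mathfrak m>0$.

**Step 3. [Occupation measures]** Fix a pair and let $r=|Y^i+Y^j|$. If $r_0=0$, Lemma 3 shows that $r$ takes positive values immediately, so we may restart from a time at which $r>0$. By (4) and Lemma 7,

$$d\log r=\big[\ell(Y,-Z_{ij})+\tfrac{d-3}2R^e+O(\eta^2)\big]dt+dM,\qquad d\langle M\rangle\le(C+R^e)\,dt ,$$

where $R^e\ge0$ is the contribution of $\mathsf A^e$ to $R$.

The process $r$ cannot reach zero in finite time. Up to such a time, either $\int R^e$ is finite and $M$ converges, or it is infinite and the positive drift dominates $M$. Moreover $M_t=o(t+\int_0^tR^e)$ and $\log r\le\log2$. On $E$ we have $\eta\to0$, so summing over pairs gives

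$$\limsup_{t\to\infty}\frac1t\int_0^tF(Y_s)\,ds\le0 .$$

For a Feller process on a compact space, almost surely every limit point of the occupation measures $t^{-1}\int_0^t\delta_{Y_s}ds$ is stationary (see Benaïm, 2018). On $E$, such a limit is carried by $\mathcal S$ and gives $F$ a nonpositive integral.

By Step 2 and the ergodic decomposition, this is impossible if $\lambda_0>0$. If $\lambda_0=0$, every limit point is carried by $\mathcal C_2$, so $E_*$ holds. ∎

**Proof of Theorem 2.** Odd $N$ is covered by Proposition 2, so let $N$ be even. If $d\le3$, then $\lambda,\lambda_0<0$, and the claims follow from Lemma 5(b) and Theorem 1.

Let $d\ge4$. If $Y_0\in\mathcal S$, invariance gives $\mathbb P(A_1)=0$. If $Y_0\notin\mathcal S$, then by Lemma 5(a) it suffices to show that $E=\{\operatorname{dist}(Y_t,\mathcal S)\to0\}$ is null. For $\lambda_0>0$ this is Lemma 10.

For $\lambda_0\le0$ we have $E\subset E_*$ almost surely, by Lemma 5(b) if $\lambda_0<0$ and by Lemma 10 if $\lambda_0=0$. On $E_*$, Lemmas 8 and 9 make the bounded process $\eta(Y_t)$ grow exponentially. Hence $\mathbb P(E_*)=0$, and $\mathbb P(A_1)=1$. ∎
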